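# A Short Proof that Linearly Implied Tetrad Constraints Yield Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spirtes, Glymour and Scheines derive their criterion for latent variables (Theorem III) from the tetrad representation theorem. I prove it directly, from one observation about paths and four linear models with coefficients 0 or 1. The printed statement needs qualifications, which examples show to be unavoidable. The tetrad must vanish because of the acyclic graph, the conditioning set may contain one of the four variables, and there is a degenerate alternative. I also prove their Theorems 1 and 2, and give a short proof of their conjecture for acyclic graphs and distributions that some such graph represents.

## 1. Introduction

### 1.1 Causal discovery rests on facts about graphs

A procedure that infers causes from statistical dependencies needs two kinds of guarantee. It should return the right graphs when all relevant variables are measured, and it should have sound reasons when it reports that some are missing. Spirtes, Glymour and Scheines [Spirtes 90] announced results of both kinds, without proofs. Their Theorems 1 and 2, and a conjectured converse, concern the first. Their Theorem III concerns the second. It passes from a constraint

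$$\rho_{ij}\rho_{kl}-\rho_{ik}\rho_{jl}=0$$

to a single set of variables conditional on which all four pairs are independent.

Theorems 1 and 2 take a few lines each. Theorem III is the one that rests on a substantial argument, and I treat it as the main theorem.

### 1.2 The difficulty of the existing proofs

Theorem III is obtained in [Spirtes 90] as a corollary of what is now called the tetrad representation theorem, which characterizes implied tetrad constraints by "choke points." The long proof of that theorem in [Spirtes 93] was simplified in [Shafer 93] and [Sullivant 08]. The simplest proof I know is in [Sullivant 10]. It expands a determinant by Cauchy–Binet, applies the Gessel–Viennot–Lindström lemma, and then applies Menger's theorem to a doubled graph. To reach Theorem III, one must still construct a conditioning set from the choke point.

All of these steps can be omitted. We can name the conditioning set at the outset: it consists of the other ancestors of the four variables, and at most one of the four themselves. If every such choice fails, the graph contains one of three configurations, and in each the tetrad difference can be read off.

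The conjecture follows from the equivalence theorem of [Verma 90] and [Frydenberg 90]. Related treatments use moral graphs [Andersson 97], sequences of edge reversals [Chickering 95], or, for wider classes of graphs, discriminating paths and inducing walks [Ali 09, Meek 26]. The proof below uses a shortest walk of a kind whose colliders are automatically unshielded.

## 2. The Claims

For finite acyclic directed graphs, I prove the following from the definitions.

(1) A graph that represents a distribution satisfies Principles I and II (Theorems 1 and 2). These arguments are standard.

(2) If some graph represents a distribution, then so does every acyclic graph that satisfies Principles I and II for it.

(3) If a tetrad difference vanishes in every linear model on a graph, then either one of the four variables has no common ancestor with either of its partners, or a set containing at most one of the four d-separates each pair lying outside it (Theorem III).

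The results are known. The contribution is the proof of (3) and, secondarily, that of (2). The proof of (3) uses only Lemma 1 and Section 5.

## 3. Graphs and Statistical Dependence

All graphs are finite, directed and acyclic. Each vertex is its own ancestor and descendant, and $\mathrm{An}(T)$ is the set of ancestors of members of $T$.

A **walk** is a sequence of vertices in which consecutive terms are adjacent. A **path** is a walk without repetitions. An interior term is a **collider** if the edges on both sides of it point into it. A collider $a\to v\leftarrow b$ is **unshielded** if $a,b$ are distinct and not adjacent. Two facts are used throughout.

> **(F1)** Consecutive terms of a walk are never both colliders.
>
> **(F2)** Every term of a walk is an ancestor of a collider or an endpoint.

For (F2), follow the arrows along the walk as far as they go.

Let $x,y$ be distinct vertices outside $S$. A path between them **connects given** $S$ if its colliders are in $\mathrm{An}(S)$ and its other terms are outside $S$. If there is no such path, $S$ **d-separates** $x$ and $y$.

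For a graph $G$ and a distribution $P$ on its vertices, the principles of [Spirtes 90] are as follows. In each, conditioning sets exclude the two variables being compared.

> **Principle I:** Two vertices are adjacent exactly when no set makes them conditionally independent.
>
> **Principle II:** For distinct nonadjacent $a,b$ with a common neighbor $v$, the graph contains $a\to v\leftarrow b$ exactly when no set containing $v$ makes $a,b$ conditionally independent.
>
> **Principle III** [Pearl 88]**:** A set makes two vertices conditionally independent exactly when it d-separates them.

When Principle III holds, $G$ **represents** $P$.

Given a set $Q$, call two of its members **linked** if they are adjacent or have a common child in $\mathrm{An}(Q)$. The next lemma is a case of the easy half of the moralization criterion [Lauritzen 90].

> **Lemma 1:** Let $R\subseteq Q$ and $S=\mathrm{An}(Q)\setminus R$. On a path that connects two members of $R$ given $S$, successive members of $R$ are linked.

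*Proof.* By (F2) the path lies in $\mathrm{An}(Q)=R\cup S$. Its terms in $S$ are colliders. By (F1), successive members of $R$ therefore have at most one term between them, and such a term is their common child. ∎

> **Theorem 1:** If $G$ represents $P$, then Principle I holds.

*Proof.* An edge connects its ends given any set. If $x,y$ are not adjacent, take $Q=R=\{x,y\}$. A common child in $\mathrm{An}(Q)$ would create a cycle, so $x,y$ are not linked. By Lemma 1, $\mathrm{An}(Q)\setminus Q$ d-separates them. ∎

> **Theorem 2:** If $G$ represents $P$, then Principle II holds.

*Proof.* The path $a\to v\leftarrow b$ connects given every set containing $v$. If instead $v$ is not a collider on the path $a,v,b$, then every set that d-separates $a,b$ contains $v$, and Theorem 1 supplies such a set. ∎

Compare Lemmas 1 and 2 of [Verma 90].

## 4. Statistically Equivalent Graphs

Fix distinct $x,y$ outside $S$, and put $T=S\cup\{x,y\}$. Call a walk from $x$ to $y$ **open** if it lies in $\mathrm{An}(T)$ and each of its terms in $S$ is a collider. By (F2), the first condition need only be checked at colliders. The following is a known relaxation of d-connection; see [Lauritzen 90, Richardson 02].

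> **Lemma 2:** Some path connects $x,y$ given $S$ if and only if there is an open walk.

*Proof.* A connecting path is open. Conversely, choose an open walk with the fewest colliders and, subject to that, the fewest terms.

If a collider $c$ is outside $\mathrm{An}(S)$, there is a directed path avoiding $S$ from $c$ to an endpoint, say $x$. Substituting its reverse for the part of the walk from $x$ to $c$ gives an open walk with fewer colliders. So all colliders are in $\mathrm{An}(S)$.

If a vertex occurs twice, replace the stretch from one occurrence to the other by a single occurrence. The walk stays open, since if both occurrences were colliders, so is the new one. The number of colliders does not increase: if the new term is a collider, the old stretch was entered by an arrow at each end and so contained one. This contradicts minimality. The walk is therefore a connecting path. ∎

> **Lemma 3** [Verma 90, Frydenberg 90]**:** Graphs $G,H$ with the same vertices, adjacencies and unshielded colliders have the same d-separations.

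*Proof.* By Lemma 2 and symmetry, it suffices to turn a shortest open walk $p$ of $G$ into an open walk of $H$.

If $a,v,b$ are consecutive on $p$ and $a,b\notin S$, then $a,b$ are distinct and nonadjacent. Otherwise we could delete $v$, merging $a$ with $b$ if they are equal, and obtain a shorter open walk.

In $G$ the terms in $S$ are colliders, so by (F1) the neighbors of any collider are outside $S$. Every collider of $p$ in $G$ is thus unshielded, and hence is a collider in $H$. Now the terms in $S$ are colliders in $H$, and the same reasoning applies there. So $p$ has the same colliders in both graphs, all unshielded.

It remains to move each collider $a\to v\leftarrow b$ into $\mathrm{An}_H(T)$. Among directed paths of $G$ from a common child of $a,b$ to $T$, choose a shortest, $v_0\to\cdots\to v_r$. One exists because $v\in\mathrm{An}_G(T)$. The collider $a\to v_0\leftarrow b$ is unshielded, so it is in $H$.

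If $r>0$, then $v_1$ is not a child of both $a$ and $b$; say it is not a child of $a$. By this choice, minimality and acyclicity, terms two apart on $a\to v_0\to\cdots\to v_r$ are nonadjacent. This path therefore has no collider in $H$. It begins with $a\to v_0$, so it is directed in $H$. In all cases, then, $v_0\in\mathrm{An}_H(T)$.

Replace each collider $v$ by its $v_0$. By (F1) the replacements do not interfere, and they preserve the directions of the edges in $H$. The resulting walk is open in $H$. ∎

The transfer of a shortest directed path between equivalent graphs is a familiar device; see [Ali 09].

> **Corollary (the conjecture of [Spirtes 90]):** Suppose some graph represents $P$. Then an acyclic graph $H$ on the same variables represents $P$ if and only if it satisfies Principles I and II.

*Proof.* Theorems 1 and 2 give necessity. Conversely, let $G$ represent $P$. If $H$ satisfies the two principles, it has the same adjacencies and unshielded colliders as $G$, which also satisfies them. Apply Lemma 3. ∎

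The supposition is needed. Two independent fair bits and their sum modulo 2 are pairwise independent. The principles give the empty graph, which does not represent their distribution.

## 5. Tetrad Constraints and Latent Variables

### 5.1 Constraints implied by a graph

A **linear model** on $G$ has equations

$$X_v=\sum_{u\to v}a_{uv}X_u+e_v,$$

with real coefficients and independent errors of finite positive variance. Write $\sigma_{uv}$ for the covariances. Fix four distinct vertices, and put

$$Q=\{i,j,k,l\},\qquad \tau=\sigma_{ij}\sigma_{kl}-\sigma_{ik}\sigma_{jl}.$$

This is a positive multiple of the tetrad difference of correlations. We say that $G$ **implies** $\tau=0$ if $\tau$ vanishes in every linear model on $G$. By continuity, it makes no difference whether zero coefficients are allowed.

The **tetrad pairs** $ij,jl,lk,ki$ form a square, and each joins a member of $\{i,l\}$ to a member of $\{j,k\}$. The two members of a pair are **partners**. Symmetries of the square change at most the sign of $\tau$.

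### 5.2 Examples

The printed Theorem III places no restriction on the conditioning set $S$. Read that way it is trivial, since we may take $S=\{i,l\}$. If $S$ must avoid $Q$, it is false. Three examples show what a correct statement has to allow.

*One of the four variables may be needed.* The chain $i\to l\to j\to k$ implies $\tau=0$, but the partners $l,j$ are adjacent.

*There is a degenerate case.* The graph whose only edges are $i\to l$, $j\to l$, $k\to l$ implies $\tau=0$, because $\sigma_{ij}=\sigma_{ik}=0$. The only single vertex meeting both adjacent pairs $jl,kl$ is $l$, and conditioning on $l$ connects $i$ with $j$.

*The constraint must be due to the graph.* Four normal variables with all correlations $1/2$ have $\tau=0$. Their partial correlations of orders one and two are $1/3$ and $1/4$. So a complete graph represents them, and no pair is independent given any set of other variables.

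The authors later adopted qualifications of this kind [Spirtes 93, Theorem 6.11, cited from memory].

### 5.3 A direct proof

> **Theorem III:** Suppose $G$ implies $\tau=0$. Then at least one of the following holds.
>
> (a) Some member of $Q$ has no common ancestor with either of its partners.
>
> (b) For some $C\subseteq Q$ with $|C|\le1$, the set $S=(\mathrm{An}(Q)\setminus Q)\cup C$ d-separates every tetrad pair disjoint from $C$.
>
> Hence in every distribution that $G$ represents, linear or not, either one of the four variables is independent of each of its partners, or all four pairs are independent conditional on $S$.

*Proof.* Suppose first that no two disjoint tetrad pairs are both linked. Then at most one of $ij,kl$ and at most one of $ik,jl$ is linked. So a smallest set $C\subseteq Q$ meeting all linked tetrad pairs has at most one element. Put $R=Q\setminus C$. A path connecting a tetrad pair in $R$ given $S$ would have two successive members of $R$, one in $\{i,l\}$ and one in $\{j,k\}$. By Lemma 1 these would be a linked tetrad pair that misses $C$. Thus (b) holds.

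We may now assume, by symmetry, that $ij$ and $kl$ are both linked. To **keep** a set of edges means to give them coefficient 1, the other edges coefficient 0, and all errors variance 1. Each variable is then a positive combination of the errors of its ancestors along kept edges. So a covariance is positive if the two vertices have a common ancestor along kept edges, and zero otherwise.

*Case 1: both pairs are adjacent.* Keep just these two edges. Then $\tau=1$, a contradiction.

Otherwise, by symmetry, $i$ and $j$ have a common child $m\in\mathrm{An}(Q)$. By acyclicity $m$ is not an ancestor of $i$ or $j$, so it is an ancestor of $k$ or $l$.

*Case 2: $m$ is an ancestor of both.* Keep all edges except those into $i$ or $j$. Then $\sigma_{ij}=0$. The directed paths through $m$ from $i$ to $k$ and from $j$ to $l$ are kept, so $\sigma_{ik}\sigma_{jl}>0$. Thus $\tau<0$, a contradiction.

*Case 3: $m$ is an ancestor of just one, say $l$.* No descendant of $m$ lies in $W=\mathrm{An}(\{i,j,k\})$. Hence $l$ has no child in $W\cup\mathrm{An}(\{l\})=\mathrm{An}(Q)$. The link between $k$ and $l$ must therefore be an edge $k\to l$.

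Form two models. In both, keep all edges within $W$. In the first, also keep $k\to l$. In the second, keep instead a directed path $j\to m\to\cdots\to l$, where possibly $m=l$. The extra edges point to vertices outside $W$, so the two models have the same covariances on $W$. Apart from errors of vertices outside $W$, the variable $X_l$ equals $X_k$ in the first model and $X_j$ in the second. The two equations $\tau=0$ thus read

$$\sigma_{ij}\sigma_{kk}-\sigma_{ik}\sigma_{jk}=0,\qquad \sigma_{ij}\sigma_{jk}-\sigma_{ik}\sigma_{jj}=0.$$

One of $j,k$ is not an ancestor of the other, so its error occurs in only one of $X_j,X_k$. Hence $\sigma_{jj}\sigma_{kk}>\sigma_{jk}^2$, and the equations force $\sigma_{ij}=\sigma_{ik}=0$. Every directed path of $G$ ending at $i$, $j$ or $k$ was kept. So in $G$ the vertex $i$ has no common ancestor with $j$ or with $k$, and (a) holds.

For the last sentence of the theorem, apply Principle III. In (a), the empty set d-separates the variable from each partner, because the ends of a path without colliders have a common ancestor. In (b), the pairs that meet $C$ are trivially independent given $S$. ∎

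**Remark.** The construction uses a member of $Q$ only when that is unavoidable. Suppose a set $S'$ disjoint from $Q$ d-separates all four pairs, and that $i,j$, say, are linked. They are not adjacent, so they have a common child $m$ that is an ancestor of, say, $l$. If $m\in\mathrm{An}(S')$, then $i\to m\leftarrow j$ connects given $S'$. If not, then $j\to m\to\cdots\to l$ does. Both are impossible, so no tetrad pair is linked and the proof takes $C=\varnothing$.

## 6. Reliability of the Criterion

For a fixed graph, $\tau$ is a polynomial in the coefficients and error variances. Unless the graph implies $\tau=0$, its zero set has Lebesgue measure zero. Outside a null set of linear models, then, a vanishing tetrad difference in the population is enough for Theorem III.

This gives the criterion for latent variables. Suppose the population follows a linear model that is represented by its graph and lies outside that null set. Suppose $\tau=0$ for four measured variables, none of which is independent of each of its partners. If no set of measured variables containing at most one of the four makes all four pairs conditionally independent, then the set $S$ of Theorem III contains an unmeasured variable. That variable is an ancestor of one of the four.

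## 7. Conclusion

With its necessary qualifications, Theorem III follows from Lemma 1 and the inspection of four models. It needs no choke points, determinant expansions or theorems about disjoint paths. The tetrad representation theorem, which also gives a sufficient condition for a constraint, is neither used nor reproved here.
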